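\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bp}{\overline{\mathbb P}}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The dimension of a controlled state at an erratic horizon\\ and the role of the density hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a $d$-dimensional martingale $X$ with bounded, uniformly elliptic, controlled volatility at an independent random horizon $\tau$. For an arbitrary law of $\tau$, and when the ellipticity ratio is finite but not prescribed, we compute the supremum of the probability that $X_\tau$ lies in a set of Hausdorff dimension less than a given number. The answer is given by an explicit multiscale index of the law of $\tau$. If that law is Ahlfors regular of dimension $s$, the infimum of the dimension of the law of $X_\tau$ is $d(2s-1)^+$. For every prescribed ellipticity ratio larger than one, we also prove a converse to Krylov's estimate: a generic uniformly continuous feedback sends the whole singular part of the law of $\tau$ into a Lebesgue-null set of states. It follows that $\tau$ has a density if and only if the attainable laws of $X_\tau$ are dominated, and if and only if an optimal volatility exists for every bounded Borel function of $X_\tau$.
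\end{abstract}

\section{Introduction}

\subsection{Second order BSDE with erratic horizon}
Second order backward stochastic differential equations (2BSDE) represent the values of control problems in which the volatility is chosen by an agent or by Nature, see \cite{STZ,PTZ}. The laws of the state form a non-dominated family. A terminal condition is therefore identified only up to events which are negligible under every model.

Gennaro and Mastrolia \cite{GM} extend this theory to an \emph{erratic} horizon, that is, an exogenous default time $\tau$. They assume that $\tau$ has a conditional density common to all models. In their Markovian setting, the payment at default is a function of $(\tau,X_\tau)$. Their second example is a default time independent of the state, with the same law $\mu$ in every model. In that case the density hypothesis says that $\mu$ is absolutely continuous. We work in this example, allow $\mu$ to be arbitrary, and ask the following question.
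\begin{quote}
\emph{Into how small a set can a controller of the volatility steer $X_\tau$, and how does the answer depend on the law of the horizon?}
\end{quote}
Equivalently, we ask on which sets a payoff $g$ can be modified without changing the terminal condition $g(X_\tau)$.

\subsection{Marginal laws under controlled volatility}
The two extreme cases are classical. If $\tau$ has a density and the volatility is bounded and uniformly elliptic, Krylov's estimate \cite{Kbook} shows that $X_\tau$ has a density. See \cite{HWZ} for the use of this estimate under volatility uncertainty. If $\tau$ is deterministic, Fabes and Kenig \cite{FK} and Safonov \cite{Sa} constructed diffusions with a continuous coefficient for which $X_\tau$ is singular; see also \cite{Ma}. Kaufman and Wu \cite{KW} then obtained, in one space dimension, parabolic measures carried by sets of arbitrarily small dimension. The related problem of maximizing the probability of a small interval at a fixed time is studied in \cite{Mc,GPZ,K16}.

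More recently, Dong and Li \cite{DL} showed by convex integration that in one space dimension the best exponent in the parabolic Alexandrov--Krylov estimate tends to $2$ as the ellipticity degenerates. Their result concerns the integrability of space-time densities, and it does not prescribe a set of times. Without ellipticity, essentially any law can be produced at an exponential time \cite{CHO}. We know of no earlier result which determines the dimension of $X_\tau$ for a prescribed singular continuous horizon.

\subsection{Contribution: dimension and domination at an erratic horizon}

\paragraph{Motivation.} Between a known date and a default with an intensity lie the horizons which are unpredictable but concentrated on a thin set of dates. The following informal count suggests what to expect when $d=1$. At the time scale $r^2$, a horizon of dimension $s$ lives on a set of length $r^{2(1-s)}$. The $r$-neighbourhood of a target of dimension $D$ has length about $r^{1-D}$, and an elliptic martingale spends at most that order of time in it. This suggests $D\geq 2s-1$. The main issue is whether one control can achieve this bound at all scales simultaneously.

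\paragraph{Contribution and structure.} In Section~\ref{sec:math} we attach to $\mu$ an index $\Delta(t)$. It is the average over scales of $(2s-1)^+$, where $s$ is the dimension of $\mu$ seen from $t$ at that scale. In Section~\ref{sec:dim} we prove that, for every $\mu$ and every $D>0$,
\[
\sup_{\p}\ \sup_{\dim N<D}\ (\p\otimes\mu)(X_\tau\in N)=\mu\{t:\ d\,\Delta(t)<D\}.
\]
Here $\p$ ranges over martingale laws with bounded, uniformly elliptic volatility, with no prescribed ellipticity ratio (Theorem~\ref{thm:dim}). For an Ahlfors $s$-regular horizon the critical dimension is $d(2s-1)^+$. Thus, in the limit of wide volatility bands, a regular horizon of dimension at most $1/2$ allows as much concentration as a known date. For general $\mu$, the dimension of the horizon does not determine the answer.

In Section~\ref{sec:band} the volatility band is prescribed and may be arbitrarily narrow. Given a $\sigma$-compact Lebesgue-null set of positive times, we show that a generic uniformly continuous diffusion coefficient has all its marginals at those times carried by one null set (Theorem~\ref{thm:generic}). This extends the examples of \cite{FK,Sa} from one date to every such set of dates. In Section~\ref{sec:control} we deduce that, for an independent horizon, the density hypothesis is equivalent to domination of the terminal laws. It is also equivalent to the existence of optimal controls for all bounded Borel payoffs (Theorem~\ref{thm:control}).

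\paragraph{Methodological contributions.} Both halves of Theorem~\ref{thm:dim} are governed by one product of truncated conditional probabilities of $\tau$. For the lower bound, it normalizes a supermartingale built from Krylov's estimate. For the upper bound, it drives a variance budget which decides on which time intervals the controller acts. The control itself is slow near a lattice and fast elsewhere, an idea familiar from \cite{Mc,GPZ,K16}. The budget allows it to be nested over infinitely many scales with bounded volatility. Expressing a dimension as an average over scales is in the spirit of local entropy averages \cite{HS}.

The proof of Theorem~\ref{thm:generic} builds a Riesz product, as Modica and Mortola \cite{MM} did for elliptic measure. It alternates a spatial and a temporal perturbation of the forward equation. Perturbations of these two types appear in \cite{DL}; here the temporal one is fitted to the prescribed null set.

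\section{Mathematical framework and Definitions}\label{sec:math}

\subsection{Probabilistic framework}
Let $\Omega$ be the space of continuous paths from $[0,\infty)$ to $\R^d$ starting at $0$, with canonical process $X$ and canonical filtration $(\mathcal F_t)$. For $\kappa>1$, let $\mathcal P_\kappa$ be the set of laws under which $X$ is a martingale with
\[
\langle X\rangle_t=\int_0^t\hat a_s\,ds,\qquad \Id\leq\hat a_s\leq\kappa\,\Id .
\]
Any other volatility band reduces to this one by a dilation of space. We set $\mathcal P_\infty:=\bigcup_{\kappa>1}\mathcal P_\kappa$.

The horizon $\tau$ has an arbitrary law $\mu$ on $(0,\infty)$ and is independent of $X$, so that $(X,\tau)$ has law $\bp:=\p\otimes\mu$. The horizon $T\wedge\tau$ of \cite{GM} is a particular case. So is the default time conditioned on $\{\tau\leq T\}$. We write $|\cdot|$ for Lebesgue measure and $\dim$ for Hausdorff dimension. The dimension of a measure is the infimum of the dimensions of the Borel sets which carry it.

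We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $\mathcal P_\kappa$ is weakly compact. Let $\p\in\mathcal P_\kappa$, let $\rho$ be a bounded stopping time and let $h,y>0$. Then
\[
\p\Big(\sup_{s\leq h}|X_{\rho+s}-X_\rho|\geq y\sqrt h\ \Big|\ \mathcal F_\rho\Big)\leq 2d\,e^{-y^2/(2d\kappa)} .
\]
\item (Krylov's estimate, \cite[Section 2.3, Theorem 4]{Kbook}, after scaling and conditioning.) In the same setting, for Borel $g\geq0$,
\[
\E\Big[\int_\rho^{\rho+h}g(X_s)\,ds\ \Big|\ \mathcal F_\rho\Big]\leq C(d,\kappa)\sqrt h\,\|g\|_{L^d}.
\]
\item If $a(t,x)$ is Borel, symmetric and $\Id\leq a\leq\kappa\,\Id$, there is $\p\in\mathcal P_\kappa$ with $\hat a_t=a(t,X_t)$ \cite[Section 2.6, Theorem 1]{Kbook}. If $a$ is also uniformly continuous, this law is unique \cite[Theorem 7.2.1]{SV} and we denote it by $\p^a$. By compactness and uniqueness, $a\mapsto\p^a$ is continuous from the uniform norm to the weak topology.
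\item Call $a$ \emph{regular} if it is uniformly positive definite and smooth, with $a$ and all its derivatives bounded. Then $X_t$ has under $\p^a$ a density $p(t,x)$, smooth and positive on $(0,\infty)\times\R^d$. Moreover, the backward Kolmogorov equation with terminal value in $C_c^\infty$ has a smooth solution with bounded derivatives \cite{Fr,SV}.
\end{enumerate}

\subsection{The index of the horizon}
We set $\phi(s):=(2s-1)^+$ and $B(t,r):=[t-r,t+r]$.

\begin{definition}
For an integer $K\geq4$ and $t\in\supp\mu$, let
\[
s_j(t):=\log_K\frac{\mu(B(t,K^{1-j}))}{\mu(B(t,K^{-j}))},\qquad
\Delta_K(t):=\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\phi(s_j(t)).
\]
The \emph{index} of $\mu$ at $t$ is $\Delta(t):=\lim_{K\to\infty}\Delta_K(t)$. The existence of this limit for $\mu$-a.e.\ $t$ is part of Theorem~\ref{thm:dim}.
\end{definition}

Without $\phi$, the sum telescopes and gives the lower local dimension
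\[
\underline s(t):=\liminf_{r\to0}\frac{\log\mu(B(t,r))}{\log r}=\liminf_{n\to\infty}\frac1n\sum_{j=1}^ns_j(t).
\]
This is at most $1$ for $\mu$-a.e.\ $t$.

\subsection{Grids}
Fix $K\geq4$ and $h_0\in[\frac14,\frac12]$. Put $h_n:=h_0K^{-n}$ and $r_n:=\sqrt{h_n}$. Let $\mathcal D_n$ be the partition of $[0,\infty)$ into the intervals $[kh_n,(k+1)h_n)$. We write $I_n(t)$ for the element of $\mathcal D_n$ containing $t$, and $u_I$ for the left endpoint of $I$. Each $I\in\mathcal D_n$ has $K$ \emph{children} in $\mathcal D_{n+1}$, and the leftmost is its \emph{first child}. For a child $J$ of $I$, with the convention $0/0=0$, set
\[
q_J:=\frac{\mu(J)}{\mu(I)},\qquad \pi_J:=\min(Kq_J,\sqrt K),\qquad \Pi_n(t):=\prod_{j=1}^n\pi_{I_j(t)} .
\]
Let $\tilde s_j(t):=-\log_Kq_{I_j(t)}$, and define $\tilde\Delta_K$ as $\Delta_K$ with $\tilde s_j$ in place of $s_j$. Since $\pi_{I_j(t)}=K^{(1-\phi(\tilde s_j(t)))/2}$, we have
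\begin{equation}\label{eq:Pi}
\limsup_{n\to\infty}\frac2n\log_K\Pi_n(t)=1-\tilde\Delta_K(t).
\end{equation}

\begin{lemma}\label{lem:grid}
For $\mu$-a.e.\ $t$,
\[
\limsup_n\frac1n\sum_{j=1}^n|s_j-\tilde s_j|\leq2\log_K11,\qquad
\limsup_n\frac1n\sum_{j=1}^n(\tilde s_j-1)^+\leq\log_K2 .
\]
In particular, $|\Delta_K-\tilde\Delta_K|\leq4\log_K11$, $\mu$-a.e.
\end{lemma}

\begin{proof}
Let $I=I_{j-1}(t)$ and $J=I_j(t)$. Let $J^+$ be the closed $4h_j$-neighbourhood of $J$, and let $I^*$ be the closed $h_{j-1}$-neighbourhood of $I$. Then
\[
B(t,K^{-j})\subset J^+\subset I^*\subset B(t,K^{1-j}),
\qquad\text{so}\qquad
K^{\tilde s_j-s_j}\leq Y_j:=\frac{\mu(J^+)}{q_J\,\mu(I^*)} .
\]
As $J$ runs over the children of $I$, each point lies in at most $10$ of the sets $J^+$. Hence the conditional $\mu$-expectation of $Y_j$ given $\mathcal D_{j-1}$ is at most $10$. The nonnegative supermartingale $11^{-n}\prod_{j\leq n}(1\vee Y_j)$ is a.e.\ bounded, so that $\limsup\frac1n\sum_{j\leq n}(\tilde s_j-s_j)^+\leq\log_K11$.

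Since $I_n(t)\subset B(t,K^{-n})$, telescoping gives $\sum_{j\leq n}(\tilde s_j-s_j)\geq\log_K\mu(I_0(t))$. The first bound follows. For the second, apply the same supermartingale argument to $K^{(\tilde s_j-1)^+}=1\vee(Kq_J)^{-1}$, whose conditional expectation is at most $2$.
\end{proof}

\section{Dimension of the state at the horizon}\label{sec:dim}

\subsection{Lower bound via Krylov's estimate}
In this subsection $\p\in\mathcal P_\kappa$, and constants $C,C_1$ depend only on $d$ and $\kappa$. Given a finite measure $\nu$ on $\R^d$, define
\[
g_n(x):=\Big(r_n^{-d}\int e^{-|x-y|/r_n}\,\nu(dy)\Big)^{1/d}.
\]
These functions are bounded and satisfy
\begin{equation}\label{eq:g}
\begin{gathered}
g_n(x')\leq e^{|x-x'|/r_n}g_n(x),\qquad g_{n+1}\leq\sqrt K\,g_n,\\
\int e^{-|x'-x|/r_n}g_{n+1}(x')^d\,dx'\leq Cr_n^d\,g_n(x)^d .
\end{gathered}
\end{equation}
The last inequality follows from $|x'-x|\geq|x-y|-|x'-y|$ and $r_n\geq2r_{n+1}$.

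\begin{lemma}\label{lem:step}
For $I\in\mathcal D_n$, summing over the children $J$ of $I$ with $q_J>0$,
\[
\sum_J\frac{q_J}{\pi_J}\,\E\big[g_{n+1}(X_{u_J})\,\big|\,\mathcal F_{u_I}\big]\leq C_1\,g_n(X_{u_I}).
\]
\end{lemma}

\begin{proof}
Write $x:=X_{u_I}$ and $\E_I:=\E[\,\cdot\,|\mathcal F_{u_I}]$. For $k\geq0$, let $\Gamma_k:=\{x':kr_n\leq|x'-x|<(k+1)r_n\}$. By \eqref{eq:g}, we have $\|g_{n+1}\ind_{\Gamma_k}\|_{L^d}\leq Ce^kr_ng_n(x)$. Apply (F2) at the first time in $I$ at which $|X-x|\geq kr_n$, and bound by (F1) the probability that there is such a time. This gives
\[
\E_I\int_Ig_{n+1}(X_s)\,ds\leq C\sum_{k\geq0}e^{-k^2/(2d\kappa)}e^k\,r_n^2\,g_n(x)\leq C|I|\,g_n(x).
\]
For $s\in J$, \eqref{eq:g} and Jensen's inequality give $\E[g_{n+1}(X_s)|\mathcal F_{u_J}]\geq e^{-\sqrt{d\kappa}}g_{n+1}(X_{u_J})$. Therefore
\[
\frac1K\sum_J\E_I\,g_{n+1}(X_{u_J})\leq Cg_n(x).
\]
Also $\E_I\,g_{n+1}(X_{u_J})\leq C\sqrt K\,g_n(x)$ for each $J$, by \eqref{eq:g} and (F1). We conclude with $q_J/\pi_J\leq1/K+q_J/\sqrt K$.
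\end{proof}

\begin{proposition}\label{prop:lower}
Let $\p\in\mathcal P_\kappa$, $K\geq4$, and let $N\subset\R^d$ be Borel. Then
\[
\Delta_K(\tau)\leq\frac{\dim N}{d}+\frac{C(d,\kappa)}{\log K},\qquad\bp\text{-a.s.\ on }\{X_\tau\in N\}.
\]
\end{proposition}

\begin{proof}
Let $D>\dim N$. For each $m\geq1$, cover $N$ by balls with radii in $\{r_n:n\geq m\}$, such that the $D$-th powers of the radii have sum at most $2^{-m}$. Let $\nu$ put the mass $r^D$ at the centre of each of these balls, where $r$ is its radius. Then $\nu$ is finite, and every $x\in N$ satisfies
\begin{equation}\label{eq:large}
g_n(x)\geq e^{-1}r_n^{D/d-1}\quad\text{for infinitely many }n.
\end{equation}
By independence of $\tau$, Lemma~\ref{lem:step} and induction,
\[
\bE\big[g_n(X_{u_{I_n(\tau)}})/\Pi_n(\tau)\big]\leq C_1^n\sup g_0 .
\]
By \eqref{eq:g} and (F1), the same bound holds for $\bE[g_n(X_\tau)/\Pi_n(\tau)]$ up to a factor $C$. The Borel--Cantelli lemma gives $g_n(X_\tau)\leq(2C_1)^n\Pi_n(\tau)$ for all large $n$, almost surely. Comparing with \eqref{eq:large} and \eqref{eq:Pi}, we get $\tilde\Delta_K(\tau)\leq D/d+2\log_K(2C_1)$ on $\{X_\tau\in N\}$. Use Lemma~\ref{lem:grid} and let $D\downarrow\dim N$.
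\end{proof}

\subsection{Upper bound via an auxiliary variance budget}
Fix $K\geq4$ and set
\[
\theta:=K^{-1/2},\qquad w_*:=2\sqrt K,\qquad\kappa:=K^4 .
\]
For each $t>0$, the number $t/h_0$ is normal in base $K$ for Lebesgue-a.e.\ $h_0$. By Fubini's theorem, we can fix $h_0\in[\frac14,\frac12]$ such that
\begin{equation}\label{eq:normal}
\zeta_n(t):=\#\{1\leq j\leq n:I_j(t)\text{ is a first child}\}\sim n/K\quad\text{for $\mu$-a.e.\ }t.
\end{equation}

\paragraph{The budget.} Set $w_I:=1$ for $I\in\mathcal D_0$. Call an interval $I$ \emph{active} if $w_I\geq w_*$. For a child $J$ of $I$, define recursively
\begin{equation}\label{eq:w}
w_J:=w_I\,\pi_J\,\big(\theta/4\big)^{\ind\{I\text{ is active}\}}\,K^{-\ind\{J\text{ is a first child}\}} .
\end{equation}
The budget grows where $\mu$ concentrates, and it is spent on active intervals. Since $\pi_J\leq\sqrt K$ and $\sum_J\pi_J\leq K$, induction gives the following properties.
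\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item $w_I\leq2K$ for all $I$, and $w_J\leq w_I/4$ if $J$ is a child of an active $I$.
\item $w_J\leq2$ if $J$ is a first child.
\item Summing over the children, $\sum_Jw_J|J|\leq w_I|I|$. If $I$ is active, $\sum_Jw_J|J|\leq\frac\theta4w_I|I|$.
\end{enumerate}
Let $\hat I$ be $I$ with its first child removed. For a grid interval $J$, let
\[
A_J:=\bigcup\{\hat I:\ I\subseteq J,\ I\text{ active}\}.
\]
Let $\mathcal M(J)$ be the family of maximal active intervals contained in $J$. Then $A_J$ is the disjoint union of the sets $A_I$ with $I\in\mathcal M(J)$. Iterating (W3) yields
\begin{equation}\label{eq:pack}
\sum_{I\in\mathcal M(J)}w_I|I|\leq w_J|J|,\qquad\text{and hence}\qquad|A_J|\leq\frac{w_J}{w_*}|J| .
\end{equation}

\paragraph{The feedback.} For an active $I$, let $L_I$ be the integer power of $2$ with $L_I^2\leq w_I|I|<4L_I^2$. Define
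\[
S_I:=\{x\in\R:\dist(x,L_I\Z)\leq\theta L_I/2\}.
\]
Suppose that $s$ belongs to $\hat I$ for a finite, nonzero number of active intervals $I$. We say that the smallest of them \emph{governs} $s$, and with this $I$ we set
\[
a(s,x):=1\ \text{ if }x\in S_I,\qquad a(s,x):=\kappa\ \text{ if }x\notin S_I .
\]
At all other times, set $a:=1$. Note that if $I$ is active and $J\subset\hat I$ is a child of $I$, then $I$ governs every $s\in J\setminus A_J$.

By (F3), there is $\p_K\in\mathcal P_\kappa$ under which $\hat a_s=\mathrm{diag}(a(s,X^1_s),\dots,a(s,X^d_s))$. In the next two lemmas, $X$ denotes one coordinate under $\p_K$, and $\hat a_s=a(s,X_s)$.

For an active $I$, write $L=L_I$ and $S=S_I$. Let $\psi$ be the even, $L$-periodic, $C^1$ function with $\psi(0)=0$ and $\psi''=\theta^{-1}\ind_S-1$. On $[\theta L/2,L/2]$ it is concave, and it agrees with $(1-\theta)Lx/4$ at both endpoints. Since $\theta\leq1/2$, it follows that
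\begin{equation}\label{eq:psi}
0\leq\psi\leq\frac{L^2}8,\qquad\psi\leq\frac{\theta L^2}8\ \text{ on }S,\qquad\dist(x,L\Z)\leq\frac{\theta L}2+\frac{8\psi(x)}L .
\end{equation}
By the It\^o--Tanaka formula,
\begin{equation}\label{eq:ito}
\psi(X_t)-\frac12\int_0^t\big(\theta^{-1}\ind_S(X_s)-1\big)\hat a_s\,ds\quad\text{is a martingale.}
\end{equation}

The first lemma shows that the budget controls the variance created at all finer scales. The bound does not involve $\kappa$.

\begin{lemma}\label{lem:budget}
For every grid interval $J$, we have $\E\big[\int_{A_J}\hat a_s\,ds\,\big|\,\mathcal F_{u_J}\big]\leq w_J|J|$.
\end{lemma}

\begin{proof}
Let $M$ be the least constant such that the left side is a.s.\ at most $Mw_J|J|$ for all $J$. By \eqref{eq:pack}, $M\leq\kappa/w_*<\infty$.

Let $I$ be active, with first child $J_0$, and write $\E_I:=\E[\,\cdot\,|\mathcal F_{u_I}]$. Then $A_I=\hat I\cup A_{J_0}$. Applying \eqref{eq:ito} on the interval $\hat I$ and using \eqref{eq:psi}, we get
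\[
\E_I\int_{\hat I}\hat a_s\,ds\leq\frac1\theta\,\E_I\int_{\hat I}\ind_S(X_s)\hat a_s\,ds+\frac{L^2}4 .
\]
At the times governed by $I$, we have $\ind_S(X_s)\hat a_s\leq1$. The other times of $\hat I$ lie in the sets $A_J$, where $J\neq J_0$ is a child of $I$. Using (W3) and $\theta^{-1}\leq w_I/2$, we obtain
\[
\E_I\int_{A_I}\hat a_s\,ds\leq\frac{|I|}\theta+\frac M\theta\sum_Jw_J|J|+\frac{L^2}4\leq\Big(\frac12+\frac M4+\frac14\Big)w_I|I| .
\]
By \eqref{eq:pack}, this bound extends from active intervals to all grid intervals. Hence $M\leq\frac34+\frac M4$, that is, $M\leq1$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $I$ be active, let $J\subset\hat I$ be a child of $I$, and let $t\in\hat J$. Then
\[
\E\big[\dist(X_t,L_I\Z)\,\big|\,\mathcal F_{u_J}\big]\leq11\,\theta L_I .
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\mathcal F_{u_J}$. Let $J_0$ be the first child of $J$, and let $v\leq t$ be its right endpoint. Let $\rho$ be the first time $s\geq u_J$ with $X_s\in S$.

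\emph{Step 1. The state reaches $S$ during $J_0$ with high probability.} By \eqref{eq:ito} and \eqref{eq:psi}, we have $\E\int_{u_J}^{\rho\wedge v}\hat a_s\,ds\leq L^2/4$. The interval $I$ governs $J_0\setminus A_{J_0}$. By (W2) and \eqref{eq:pack}, this set has measure at least $|J_0|/2$. On $\{\rho>v\}$ the integral is therefore at least $\kappa|J_0|/2$. Since $L^2\leq2K|I|=2K^3|J_0|$,
\[
\p_K(\rho>v\,|\,\mathcal F_{u_J})\leq\frac{L^2}{2\kappa|J_0|}\leq\frac1K\leq\theta .
\]
By \eqref{eq:psi}, it follows that $\E\psi(X_{\rho\wedge t})\leq\theta L^2/4$.

\emph{Step 2. The state stays close to $S$.} By Lemma~\ref{lem:budget}, (W1) and $w_I\geq4$,
\[
\E\int_J\ind_S(X_s)\hat a_s\,ds\leq(1+w_J)|J|\leq\frac{w_I|I|}{2K}\leq2\theta^2L^2 .
\]
Applying \eqref{eq:ito} between $\rho\wedge t$ and $t$ gives $\E\psi(X_t)\leq\frac54\theta L^2$. The last inequality of \eqref{eq:psi} concludes the proof.
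\end{proof}

\begin{proposition}\label{prop:upper}
There is a sequence $\varepsilon_K=O(\log\log K/\log K)$, independent of $\mu$ and $d$, with the following property. For every $K\geq4$ and $D>0$, there is a Borel set $N_{K,D}\subset\R^d$ with $\dim N_{K,D}\leq dD$ such that
\[
\p_K(X_t\in N_{K,D})=1\quad\text{for $\mu$-a.e.\ $t$ satisfying }\Delta_K(t)+\varepsilon_K<D .
\]
\end{proposition}

\begin{proof}
We count the scales at which Lemma~\ref{lem:loc} applies, prove a law of large numbers along these scales, and then build a target which does not depend on $t$.

\emph{Step 1. Counting the good scales.} Fix $t$ satisfying \eqref{eq:normal} and Lemma~\ref{lem:grid}, and write $I_j=I_j(t)$. Call $j$ \emph{good} if $I_j$ is active and neither $I_{j+1}$ nor $I_{j+2}$ is a first child. Let $\alpha_n$ be the number of $j<n$ with $I_j$ active, and let $k_n$ be the number of good $j<n$. By \eqref{eq:w} and (W1),
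\[
\Pi_n(t)\,(\theta/4)^{\alpha_n}K^{-\zeta_n}=w_{I_n}\leq2K .
\]
Since $\alpha_n\leq n$, this gives $\alpha_n\geq2\log_K\Pi_n(t)-2\zeta_n-2n\log_K4-O(1)$. Also $k_n\geq\alpha_n-2\zeta_{n+1}$. By \eqref{eq:Pi} and Lemma~\ref{lem:grid},
\begin{equation}\label{eq:count}
\limsup_n\frac{k_n}n\geq1-\Delta_K(t)-\varepsilon'_K,\qquad\varepsilon_K':=\frac4K+2\log_K4+4\log_K11 .
\end{equation}
For good $j$, write $L_j:=L_{I_j}$. From $2\sqrt K\leq w_{I_j}\leq2K$ we get
\begin{equation}\label{eq:L}
r_j\leq L_j\leq\sqrt{2K}\,r_j,\qquad\text{so that}\qquad\theta L_j\geq r_{j+1}.
\end{equation}
If $l>j$ is also good, (W3) and (W1) give
\[
L_l^2\leq w_{I_{j+1}}|I_{j+1}|\leq\frac{w_{I_j}|I_j|}{4K}\leq\theta^2L_j^2 .
\]

\emph{Step 2. A law of large numbers.} Fix a coordinate $X^i$ and write $u_j:=u_{I_j}$. For good $j$, set
\[
Z_j:=\frac{\dist(X^i_t,L_j\Z)}{\theta L_j}\in[0,\sqrt K],\qquad\xi_j:=Z_j-\E[Z_j|\mathcal F_{u_{j+1}}].
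\]
By Lemma~\ref{lem:loc}, $\E[Z_j|\mathcal F_{u_{j+1}}]\leq11$. For good $j<l$, let $Z_j'$ be defined as $Z_j$ with $X^i_{u_{l+1}}$ in place of $X^i_t$. The variable $\xi_l$ is orthogonal to all bounded $\mathcal F_{u_{l+1}}$-measurable variables. Hence, by \eqref{eq:L},
\[
|\E[\xi_j\xi_l]|=|\E[(Z_j-Z_j')\xi_l]|\leq\sqrt{K\kappa}\;\frac{r_{l+1}}{r_{j+1}}=\sqrt{K\kappa}\;K^{-(l-j)/2}.
\]
The sum of the $\xi_j$ over good $j<n$ thus has variance $O(n)$. With probability tending to $1$, we therefore have
\begin{equation}\label{eq:lln}
\sum_{j<n,\ j\text{ good}}\big(\lfloor Z_j\rfloor+1\big)\leq13n .
\end{equation}

\emph{Step 3. The target.} A \emph{pattern} of length $n$ and size $k$ consists of:
\begin{itemize}
\item indices $0\leq j_1<\dots<j_k<n$;
\item powers of two $\ell_m\in[r_{j_m},\sqrt{2K}\,r_{j_m}]$, $1\leq m\leq k$, with $\ell_{m+1}\leq\theta\ell_m$;
\item positive integers $z_1,\dots,z_k$ with $\sum_mz_m\leq13n$.
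\end{itemize}
Its \emph{cell} is the set of $x\in[-n,n]$ such that $\dist(x,\ell_m\Z)\leq z_m\theta\ell_m$ for all $m$. For $\beta\in\R$, let $G_n(\beta)$ be the union of the cells of all patterns of length $n$ and size $k\geq(1-\beta)n$.

Consider an interval of length $H\geq\ell$. Its points have at most $3H/\ell$ distinct nearest neighbours in $\ell\Z$. Those of its points which lie within $z\theta\ell$ of $\ell\Z$ are thus covered by intervals of length $\theta\ell$, of total length at most $6z\theta H$. For $n\geq\sqrt K$, apply this successively to $\ell_1,\dots,\ell_k$, starting from $[-n,n]$. Since $\theta\ell_k\geq r_n$, a cell is covered by at most
\[
4n\,r_n^{-1}\,6^n\,\theta^k\prod_mz_m
\]
intervals of length $r_n$.

We now sum over patterns. As $\sum_{z\geq1}ze^{-z}<1$, the sum of $\prod_mz_m$ over the admissible $(z_m)$ is at most $e^{13n}$. There are at most $(2\log_2K)^n$ choices of $k$ and $(j_m,\ell_m)$. Hence, with $C_2:=12e^{13}$, the set $G_n(\beta)$ is covered by at most
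\[
8n\,(C_2\log_2K)^n\,K^{\beta n/2}
\]
intervals of length $r_n$. Put $\varepsilon_K'':=2\log_K(C_2\log_2K)$ and $\beta:=D-\varepsilon_K''$, and define
\[
N_{K,D}:=\limsup_{n\to\infty}\,G_n(\beta)^d .
\]
The covering bound gives $\dim N_{K,D}\leq d(\beta+\varepsilon''_K)=dD$.

\emph{Step 4. Conclusion.} Set $\varepsilon_K:=\varepsilon_K'+\varepsilon_K''$ and suppose that $\Delta_K(t)+\varepsilon_K<D$. By \eqref{eq:count}, we have $k_n\geq(1-\beta)n$ for infinitely many $n$. For such $n$, on the event \eqref{eq:lln}, the good indices, the numbers $L_j$ and the integers $\lfloor Z_j\rfloor+1$ form a pattern. Its cell contains $X^i_t$ if $|X_t^i|\leq n$. Thus $\p_K(X_t\in G_n(\beta)^d)\to1$ along these $n$. By Fatou's lemma, $\p_K(X_t\in N_{K,D})=1$.
\end{proof}

\subsection{The dimension formula}

\begin{theorem}[Dimension formula]\label{thm:dim}
Let $\mu$ be any probability measure on $(0,\infty)$.
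\begin{enumerate}[label=(\roman*)]
\item For $\mu$-a.e.\ $t$, the limit $\Delta(t)=\lim_K\Delta_K(t)$ exists, and $(2\underline s(t)-1)^+\leq\Delta(t)\leq\underline s(t)$.
\item For every $\p\in\mathcal P_\infty$ and every Borel $N\subset\R^d$, we have $d\,\Delta(\tau)\leq\dim N$, $\bp$-a.s.\ on $\{X_\tau\in N\}$.
\item For every $D>0$, with $N$ ranging over Borel sets,
\[
\sup_{\p\in\mathcal P_\infty}\ \sup_{\dim N<D}\ \bp(X_\tau\in N)=\mu\{t:\ d\,\Delta(t)<D\}.
\]
The first supremum is unchanged if it is restricted to Markov feedbacks with diagonal, two-valued entries.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $K$ and a rational $D>0$. Apply Proposition~\ref{prop:lower}, with every base $K'$, to the law $\p_K$ and the set $N_{K,D}$. By Proposition~\ref{prop:upper}, we get $\limsup_{K'}\Delta_{K'}(t)\leq D$ for $\mu$-a.e.\ $t$ with $\Delta_K(t)+\varepsilon_K<D$. Hence
\[
\limsup_{K'\to\infty}\Delta_{K'}\leq\Delta_K+\varepsilon_K\quad\mu\text{-a.e., for every }K.
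\]
Taking the lower limit in $K$ shows that $\Delta$ exists. Since $\phi$ is convex and nondecreasing, $\Delta_K\geq\phi(\underline s)$. Since $\phi(s)\leq s+(s-1)^+$ for $s\geq0$, Lemma~\ref{lem:grid} gives $\Delta_K\leq\underline s+\log_K2+2\log_K11$.

(ii) Let $K\to\infty$ in Proposition~\ref{prop:lower}.

(iii) The inequality $\leq$ follows from (ii). Conversely, let $0<D'<D/d$. By Proposition~\ref{prop:upper} and Fatou's lemma,
\[
\liminf_K\,\bp_K(X_\tau\in N_{K,D'})\geq\liminf_K\,\mu\{\Delta_K+\varepsilon_K<D'\}\geq\mu\{\Delta<D'\}.
\]
Moreover, $\dim N_{K,D'}<D$. Let $D'\uparrow D/d$.
\end{proof}

\begin{corollary}[Regular horizons]\label{cor:regular}
Let $s\in[0,1]$ and $c\geq1$. Assume that $c^{-1}r^s\leq\mu(B(t,r))\leq c\,r^s$ for all $t\in\supp\mu$ and $r\leq1$. Then no $\p\in\mathcal P_\infty$ gives $X_\tau$ positive probability of lying in a set of dimension less than $d(2s-1)^+$. Moreover, for all large $\kappa$,
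\[
d(2s-1)^+\leq\inf_{\p\in\mathcal P_\kappa}\dim\mathrm{Law}_{\bp}(X_\tau)\leq d(2s-1)^++C(c)\,d\,\frac{\log\log\kappa}{\log\kappa}.
\]
\end{corollary}

\begin{proof}
We have $|s_j-s|\leq2\log_Kc$, hence $|\Delta_K-\phi(s)|\leq4\log_Kc$ on $\supp\mu$. Apply Theorem~\ref{thm:dim}(ii), and then Proposition~\ref{prop:upper} with $K=\lfloor\kappa^{1/4}\rfloor$.
\end{proof}

\noindent\textbf{Examples.} In (2) and (3) we use Lemma~\ref{lem:grid} with $h_0=1/2$ and $K=2^k$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item For the middle-thirds Cantor law, the critical dimension is $d\log(4/3)/\log3\approx0.262\,d$. For a deterministic horizon it is $0$, which recovers the phenomenon found in \cite{KW}.
\item Let $\tau=\frac12\sum_{i\geq1}\epsilon_i2^{-i}$, where the $\epsilon_i$ are independent Bernoulli variables of parameter $q\in(0,1)$ and binary entropy $H(q)$. The $\tilde s_j$ are i.i.d., and each is an average of $k$ i.i.d.\ variables of mean $H(q)$. By the law of large numbers, $\Delta=(2H(q)-1)^+$. For $q=1/10$ the horizon has no atoms and its support is an interval, yet $\Delta=0$.
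\item Let $s\in(0,1)$ and $\tau=\frac12\sum_{i\in A}\epsilon_i2^{-i}$, with fair coins and $A=\mathbb N\cap\bigcup_{m\geq1}[m^2,m^2+2sm)$. Then $\tilde s_j$ equals $1$ on a set of indices of density $s$, and $0$ on a set of density $1-s$. Hence $\Delta=\underline s=s$. Both bounds in Theorem~\ref{thm:dim}(i) are therefore attained.
\end{enumerate}

\begin{remark}
For a prescribed $\kappa$, we obtain the bounds of Corollary~\ref{cor:regular} but not the exact minimal dimension.
\end{remark}

\section{Singular horizons in a prescribed volatility band}\label{sec:band}

We now fix $\kappa>1$, possibly close to $1$. Let $\mathcal C_\kappa$ be the set of uniformly continuous symmetric matrix fields $a$ on $[0,\infty)\times\R^d$ with $\Id\leq a\leq\kappa\,\Id$. It is a complete metric space for the supremum $\|\cdot\|$ of the operator norm. Repeated indices are summed.

\subsection{Exact perturbations of the forward equation}

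\begin{lemma}\label{lem:pert}
Let $a$ be regular, with density $p$. Let $\Phi$ be a smooth symmetric matrix field with compact support in $(0,\infty)\times\R^d$. Set
\[
\tilde p:=p+\partial_{ij}\Phi_{ij},\qquad\tilde a:=\frac{p\,a+2\partial_t\Phi}{\tilde p}.
\]
If $\tilde p>0$ and $\tilde a$ is positive definite, then $\tilde a$ is regular and $\tilde p$ is its density.
\end{lemma}

\begin{proof}
The field $\tilde a$ equals $a$ outside a compact set, so it is regular. Let $u$ solve $\partial_tu+\frac12\tilde a_{ij}\partial_{ij}u=0$ on $[0,t_1]$, with $u(t_1,\cdot)=\varphi\in C_c^\infty$. Use It\^o's formula under $\p^a$ for the term in $p$, and integration by parts for the term in $\Phi$. This gives
\[
\frac d{dt}\int u\,\tilde p\,dx=\int\Big(\tilde p\,\partial_tu+\tfrac12\big(p\,a_{ij}+2\partial_t\Phi_{ij}\big)\partial_{ij}u\Big)dx=0 .
\]
Since $\tilde p=p$ near $t=0$, we get $\int\varphi\,\tilde p(t_1,\cdot)\,dx=u(0,0)=\E^{\p^{\tilde a}}[\varphi(X_{t_1})]$.
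\end{proof}

\begin{lemma}\label{lem:riesz}
Let $F\subset(0,\infty)$ be compact with $|F|=0$, and let $\delta,\gamma,\gamma'>0$. Let $a_0$ be regular, with $(1+\delta)\Id\leq a_0\leq(\kappa-\delta)\Id$. Then there are a regular $a$ with $\|a-a_0\|<\delta$ and an open set $O$ with $|O|<\gamma'$, such that
\[
\p^a(X_t\in O)>1-2\gamma\quad\text{for all }t\in F.
\]
\end{lemma}

\begin{proof}
Put $\epsilon:=\delta/(3\kappa)\leq1/2$. Choose a closed cube $Q$ with $\min_{t\in F}\p^{a_0}(X_t\in Q)>1-\gamma$. Consider pairs $(a,R)$ in which $a$ is regular with density $p$, the difference $a-a_0$ has compact support in $(0,\infty)\times\R^d$, and $R:Q\to(0,\infty)$ is continuous. Call such a pair \emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item $\|a-a_0\|<\delta$;
\item $|a-a_0|<\epsilon/2$ on $F\times\R^d$;
\item $p(t,x)<R(x)$ on $F\times Q$, and $\min_{t\in F}\int_Qp(t,x)\,dx>1-\gamma$.
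\end{enumerate}
The pair formed by $a_0$ and a large constant is admissible. Let $(a,R)$ be admissible and set $R_\ell(x):=R(x)(1+\epsilon\cos\ell x_1)$. We show that for every large $\ell$ there is an admissible pair $(\bar a,R_\ell)$.

\emph{Step 1. Oscillation in space.} By (b), there is $\chi\in C_c^\infty((0,\infty);[0,1])$, equal to $1$ on $F$, such that $|a-a_0|<\epsilon/2$ on $\supp\chi\times\R^d$. Take $\zeta\in C_c^\infty(\R^d;[0,1])$ equal to $1$ on $Q$. Set
\[
c_\ell:=\epsilon\,\chi(t)\,\zeta(x)\cos\ell x_1,\qquad\Phi:=-\ell^{-2}\,c_\ell\,p\;e_1\otimes e_1 .
\]
In the notation of Lemma~\ref{lem:pert}, uniformly in $(t,x)$,
\[
\tilde p=(1+c_\ell)\,p+O(\ell^{-1}),\qquad\tilde a=\frac a{1+c_\ell}+O(\ell^{-1}).
\]
The errors are supported in a fixed compact set, on which $p$ is bounded below. So the lemma applies for large $\ell$. On $\supp\chi\times\R^d$,
\[
\Big|\frac a{1+c_\ell}-a_0\Big|\leq\frac{\epsilon/2+\kappa\epsilon}{1-\epsilon}\leq(1+2\kappa)\epsilon<\delta,
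\]
and elsewhere $\tilde a=a$. Hence $\tilde a$ satisfies (a) for large $\ell$. On $F\times Q$,
\[
R_\ell-\tilde p=(R-p)(1+\epsilon\cos\ell x_1)+O(\ell^{-1}).
\]
Moreover $\int_Q(\tilde p-p)\,dx\to0$ uniformly on $F$. Hence $(\tilde a,R_\ell)$ satisfies (c) for large $\ell$. Fix such an $\ell$.

\emph{Step 2. Resetting the coefficient on $F$.} Since $F$ is compact and null, there are $\eta_k\in C_c^\infty((0,\infty);[0,1])$, equal to $1$ on $F$, with $\int\eta_k\to0$. Apply Lemma~\ref{lem:pert} to $(\tilde a,\tilde p)$ with
\[
\Phi_k(t,x):=\tfrac12\,\big((a_0-\tilde a)\,\tilde p\big)(t,x)\int_0^t\eta_k(s)\,ds .
\]
These fields are supported in a fixed compact set. Uniformly as $k\to\infty$, we have $\partial_{ij}(\Phi_k)_{ij}\to0$ and $2\partial_t\Phi_k=\eta_k(a_0-\tilde a)\tilde p+o(1)$. The new density and coefficient therefore satisfy
\[
\bar p=\tilde p+o(1),\qquad\bar a-a_0=(1-\eta_k)(\tilde a-a_0)+o(1).
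\]
For large $k$, (a) and (c) are preserved and (b) is restored.

\emph{Step 3. Iteration.} As $\ell\to\infty$, we have $\int_Q\sqrt{R_\ell}\to\vartheta\int_Q\sqrt R$, where
\[
\vartheta:=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\epsilon\cos y}\,dy<1 .
\]
Finitely many iterations thus give an admissible pair $(a,R)$ with $\int_Q\sqrt R$ as small as we wish. Let $O$ be the set of interior points of $Q$ at which $R>\gamma/|Q|$. By (c), we have $\p^a(X_t\in O)>1-2\gamma$ for $t\in F$. Finally, $|O|\leq(|Q|/\gamma)^{1/2}\int_Q\sqrt R$.
\end{proof}

\subsection{Generic singularity}
We write $\mu=\mu_{ac}+\mu_{sing}$ for the Lebesgue decomposition of $\mu$, and $\sigma:=\mu_{sing}((0,\infty))$.

\begin{theorem}[Converse to Krylov's estimate]\label{thm:generic}
Let $\kappa>1$. Let $E\subset(0,\infty)$ be a countable union of compact Lebesgue-null sets, and let $m$ be a $\sigma$-finite Borel measure on $\R^d$. For every $a$ in a dense $G_\delta$ subset of $\mathcal C_\kappa$, there is a Borel set $N$ such that
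\[
m(N)=0\qquad\text{and}\qquad\p^a(X_t\in N)=1\ \text{ for all }t\in E .
\]
In particular, for every law $\mu$ of the horizon,
\begin{equation}\label{eq:mass}
\max_{\p\in\mathcal P_\kappa}\ \max_{|N|=0}\ \bp(X_\tau\in N)=\sigma,
\end{equation}
and the first maximum is attained by $\p^a$ for generic $a\in\mathcal C_\kappa$.
\end{theorem}

\begin{proof}
Replacing $m$ by an equivalent measure, we may assume that it is finite. Write $E$ as an increasing union of compact null sets $F_k$. Let $\mathcal U_k$ be the set of $a\in\mathcal C_\kappa$ for which there is an open set $O_k$ with
\[
m(O_k)<2^{-k}\qquad\text{and}\qquad\p^a(X_t\in O_k)>1-2^{-k}\ \text{ for all }t\in F_k .
\]
For open $O$, the map $(a,t)\mapsto\p^a(X_t\in O)$ is lower semicontinuous by (F3). Since $F_k$ is compact, $\mathcal U_k$ is open.

We check that it is dense. By mollification and contraction towards $\frac{1+\kappa}2\Id$, any element of $\mathcal C_\kappa$ is a limit of fields $a_0$ which satisfy the assumption of Lemma~\ref{lem:riesz} for all small $\delta$. Apply that lemma with $\gamma=2^{-k-1}$, and with $\gamma'$ so small that $m_{ac}(O)<2^{-k-1}$. Then remove from $O$ a compact Lebesgue-null set outside which $m_{sing}$ has mass less than $2^{-k-1}$. This does not change $\p^a(X_t\in O)$, because $a$ is regular. Hence $a\in\mathcal U_k$.

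By Baire's theorem, $\bigcap_k\mathcal U_k$ is a dense $G_\delta$ set. For $a$ in this set, $N:=\limsup_kO_k$ has the required properties.

If $|N|=0$ and $\p\in\mathcal P_\kappa$, (F2) gives $\p(X_t\in N)=0$ for Lebesgue-a.e.\ $t$. Hence $\bp(X_\tau\in N)\leq\sigma$. By inner regularity, $\mu_{sing}$ is carried by a set $E$ as above, and \eqref{eq:mass} follows.
\end{proof}

\section{Application to stochastic control in erratic environments}\label{sec:control}

For $\kappa>1$ and a bounded Borel payoff $g:\R^d\to\R$, consider the volatility control problem
\[
V(g):=\sup_{\p\in\mathcal P_\kappa}\bE[g(X_\tau)] .
\]
Replacing $g$ by $-g$ gives the problem in which Nature selects the worst volatility. The verification theorems of \cite{GM} characterize optimal controls. The next result says exactly when they exist for all payoffs of this form.

\begin{theorem}\label{thm:control}
Let $\kappa>1$, and let $\tau$ be independent of $X$ with law $\mu$. The following are equivalent.
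\begin{enumerate}[label=(\roman*)]
\item The density hypothesis holds, that is, $\mu$ is absolutely continuous.
\item Some $\sigma$-finite measure dominates the laws of $X_\tau$ under all $\p\in\mathcal P_\kappa$.
\item $V(g)=V(g')$ whenever the bounded Borel functions $g,g'$ agree Lebesgue-a.e.
\item The supremum $V(g)$ is attained for every bounded Borel $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Sufficiency.} Assume (i), and let $\gamma$ be the density of $\mu$. Then (ii) and (iii) follow from \eqref{eq:mass}. Let $|g|\leq1$, and take continuous $g_k$ with $|g_k|\leq1$ and $g_k\to g$ a.e. By (F2), for $T,M,R>0$ and $\p\in\mathcal P_\kappa$,
\[
\bE|g-g_k|(X_\tau)\leq2\mu\{t:t>T\text{ or }\gamma(t)>M\}+\frac{2d\kappa T}{R^2}+CM\sqrt T\,\|(g-g_k)\ind_{\{|x|\leq R\}}\|_{L^d}.
\]
Let $k\to\infty$, then $R\to\infty$, then $M,T\to\infty$. We find that $\p\mapsto\bE[g(X_\tau)]$ is a uniform limit of weakly continuous maps on the compact set $\mathcal P_\kappa$. This gives (iv).

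\emph{Step 2. Necessity.} Assume that $\sigma>0$. By Theorem~\ref{thm:generic}, for every $\sigma$-finite $m$ there are $\p\in\mathcal P_\kappa$ and an $m$-null set $N$ with $\bp(X_\tau\in N)\geq\sigma$. So (ii) fails. Taking Lebesgue measure for $m$ and $g=\ind_N$ shows that (iii) fails.

For (iv), choose inductively $\p_k\in\mathcal P_\kappa$ and $N_k'$ with $\bp_k(X_\tau\in N'_k)=\sigma$. We require $N'_k$ to be null for Lebesgue measure and for the laws of $X_\tau$ under $\p_1,\dots,\p_{k-1}$, which Theorem~\ref{thm:generic} allows. The sets $N_k:=N_k'\setminus\bigcup_{j>k}N_j'$ are disjoint and Lebesgue-null, and $\bp_k(X_\tau\in N_k)=\sigma$. Set
\[
g:=\sum_{k\geq1}\Big(1-\frac1k\Big)\ind_{N_k}.
\]
Then $V(g)\geq\sigma$. On the other hand, $0\leq g<1$ and $g$ vanishes outside a Lebesgue-null set. By \eqref{eq:mass}, we have $\bE[g(X_\tau)]<\sigma$ for every $\p\in\mathcal P_\kappa$. The supremum is not attained.
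\end{proof}

\begin{remark}
The horizon $T\wedge\tau$ has an atom at $T$ as soon as survival has positive probability. Conditions (ii)--(iv) then fail for the full payoff $g(X_{T\wedge\tau})$. They hold for the default payment $g(X_\tau)\ind_{\tau\leq T}$ exactly when $\mu$ is absolutely continuous on $(0,T]$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:dim}(ii), Propositions~\ref{prop:lower} and~\ref{prop:upper}, and the first assertion of Theorem~\ref{thm:generic} only state that certain events are negligible. They therefore persist when a bounded drift is added by Girsanov's theorem. They also persist when $\tau$ depends on the state, provided that the joint law of $(X,\tau)$ is equivalent to $\p\otimes\mu$.
\end{remark}

\end{document}
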